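# Marginals of Finite-State Graphical Independence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waal showed that an independence model can satisfy Pearl's necessary conditions for DAG-isomorphism without being the marginal of a DAG model. We extend this result to every separation criterion that recognises connecting walks with a bounded number $s$ of states, and we measure the size of the failure. Two states suffice for directed acyclic graphs and three for chain graphs. Infinitely many latent variables are allowed. For every $n\ge4$ there is a strictly positive distribution on $n$ binary variables that satisfies Pearl's conditions and has at least $2^n/(12\sqrt n)$ non-trivial independence statements, of which every latent independence map with $s$ states displays fewer than $3s^2n^2$. A latent perfect map for it therefore needs $2^{n/2-O(\log n)}$ states, and the exponent $n/2$ is optimal. We also prove that the number of regular Gaussian independence models is $2^{n^3/2+O(n^2\log n)}$, whether or not Pearl's conditions are imposed. For fixed $\kappa<1/2$, almost none of them has a latent perfect map with at most $\kappa\sqrt n$ states.

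## 1 Introduction

Graphical models let us read the conditional independences of a distribution from the walks in a graph. A graph that displays only true independences is an independence map, or I-map. If it also displays all of them, it is a perfect map, or P-map. Pearl [10] listed conditions that an independence model must satisfy in order to have a directed acyclic graph (DAG) as a P-map. These conditions are not sufficient, and one may try to close the gap by admitting latent variables.

De Waal [18, Theorems 4.1 and 4.7] proved that this can fail. He gave a distribution on four binary variables whose model satisfies Pearl's conditions but is not the marginal of any finite DAG model. He also raised the corresponding question for other types of graph, in particular chain graphs. An example for one type of graph leaves open whether a richer type would always succeed. Nor does his example, which has three non-trivial statements, show how much a graph with latent variables can be forced to miss.

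In this paper we address both questions for all criteria that test a walk step by step with a memory of $s$ states. The graph may have cycles, any kinds of edges, and any number of latent and selection variables. We show that there are strictly positive binary distributions that satisfy Pearl's conditions and have exponentially many independence statements, while every latent I-map displays only $O(s^2n^2)$ of them. One distribution serves for all criteria and all $s$ at once. With a converse construction, this shows that the number of states needed for a latent P-map is $2^{n/2+O(\log n)}$ in the worst case over models satisfying Pearl's conditions. We then determine the logarithm of the number of regular Gaussian models asymptotically, and deduce that almost all of them lack a latent P-map with a bounded number of states.

Section 2 fixes notation and reviews earlier work. Section 3 defines finite-state graphs and computes their marginals. The main theorem and its converse are in Section 4, Gaussian models are treated in Section 5, and Section 6 concludes.

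## 2 Preliminaries

We recall the independence models that we need, the conditions of Pearl, and what is known about the modelling power of graphs.

### 2.1 Formal and probabilistic independence models

Let $V=\{1,\dots,n\}$ be a set of variables. We write $XY$ for $X\cup Y$ and identify a variable with its singleton. An *independence model* on $V$ is a set $\mathcal I$ of *statements* $(X,Y|Z)$, where $X,Y,Z$ are disjoint subsets of $V$. Membership is written $\mathcal I(X,Y|Z)$. A statement is *trivial* if $X$ or $Y$ is empty. When we count or list statements, we treat $(X,Y|Z)$ and $(Y,X|Z)$ as one.

The model $\mathcal I_P$ of a distribution $P$ consists of the statements for which $X$ and $Y$ are conditionally independent given $Z$. A Gaussian distribution is *regular* if its covariance matrix $\Sigma=(\sigma_{uv})$ is positive definite. In that case $(X,Y|Z)$ holds if and only if the partial covariance
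$$\sigma_{uv\cdot Z}=\sigma_{uv}-\Sigma_{uZ}\Sigma_{ZZ}^{-1}\Sigma_{Zv}$$
vanishes for all $u\in X$ and $v\in Y$.

### 2.2 Pearl's conditions

We say that $\mathcal I$ satisfies *Pearl's conditions* [10, Section 3.3] if it contains all trivial statements and the following hold for all disjoint sets $W,X,Y,Z$ and distinct variables $w,x,y,z$ for which they are defined:

- A1: $\mathcal I(X,Y|Z)\Rightarrow\mathcal I(Y,X|Z)$,
- A2: $\mathcal I(X,YW|Z)\Rightarrow\mathcal I(X,Y|Z)$,
- A3: $\mathcal I(X,YW|Z)\Rightarrow\mathcal I(X,Y|ZW)$,
- A4: $\mathcal I(X,Y|Z)\wedge\mathcal I(X,W|ZY)\Rightarrow\mathcal I(X,YW|Z)$,
- A5: $\mathcal I(X,Y|Z)\wedge\mathcal I(X,W|Z)\Rightarrow\mathcal I(X,YW|Z)$,
- A6: $\mathcal I(X,Y|ZW)\wedge\mathcal I(X,W|ZY)\Rightarrow\mathcal I(X,YW|Z)$,
- A7: $\mathcal I(X,Y|Z)\wedge\mathcal I(X,Y|Zw)\Rightarrow\mathcal I(X,w|Z)\vee\mathcal I(w,Y|Z)$,
- A8: $\mathcal I(x,y|zw)\wedge\mathcal I(z,w|xy)\Rightarrow\mathcal I(x,y|z)\vee\mathcal I(x,y|w)$.

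A1–A4 are the semi-graphoid axioms, which hold for every distribution. A5–A8 are called composition, intersection, weak transitivity and chordality. A model with A1–A6 is a *compositional graphoid*.

### 2.3 Modelling power of graphs

Marginals are well understood for particular families of graphs. Richardson and Spirtes [11] described those of DAG models by ancestral graphs, and Sadeghi [13] treated LWF chain graphs. Sadeghi [14] also characterised the models that have a P-map among the resulting mixed graphs. These results depend on the separation criterion at hand.

Studený [16, Section 3.6] gave a more general argument: there are doubly exponentially many discrete probabilistic models, and far fewer graphs. That argument does not impose Pearl's conditions, and a count of graphs is of no use when the number of latent vertices is unbounded. Boege [2, Conjecture 5.1] conjectured that discrete variables realise $2^{2^{\Omega(n^\varepsilon)}}$ compositional graphoids for some $\varepsilon>0$. Lemmas 4.3 and 4.4 below give this with $\varepsilon=1$.

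Boege and Kahle [3] constructed doubly exponentially many formal models with A1–A7, in part by arranging that the premises of these axioms never occur together. We use the same device, but our models must also come from distributions. For regular Gaussian models, [3, Remark 3.11] records the lower bound $2^{\binom n2}$ and derives an upper bound $2^{O(n^3)}$ from work of Nelson [9]. Theorem 5.1 closes this gap and gives the constant in the exponent.

## 3 Marginal of a finite-state model

Separation can often be tested by a search through pairs consisting of a vertex and a state. This is the idea of Shachter's Bayes-ball algorithm [15], which Wienöbst, Weichwald and Henckel [19] developed into a general algorithmic framework. We take it as a definition.

**Definition 3.1 (Finite-state graph)** *Let $Q=\{1,\dots,s\}$. An* $s$-state graph *$G$ consists of a finite or infinite vertex set $\overline V$, a set $F\subseteq Q$ of accepting states, and two binary relations $\to_0$ and $\to_1$ on $\overline V\times Q$.*

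*For $Z\subseteq\overline V$, a* $Z$-run *is a finite sequence $(v_0,q_0),\dots,(v_r,q_r)$ with $q_0=1$, in which the step from $(v_t,q_t)$ belongs to $\to_1$ if $v_t\in Z$ and to $\to_0$ otherwise. The run* connects *$v_0$ to $v_r$ if $q_r\in F$. The model $\mathcal I_G$ consists of all statements $(X,Y|Z)$ such that no $Z$-run connects a vertex of $X$ to a vertex of $Y$.*

Unused states can be added, so "$s$ states" and "at most $s$ states" give the same models. A separation criterion *has $s$ states* if every graph to which it applies has the same model as some $s$-state graph on the same vertices. The two relations may depend on the whole graph in any way. The standard criteria need very few states.

- **d-Separation and m-separation have two states.** Here a walk is connecting if its colliders are in $Z$ and its other vertices are outside $Z$ [6, 15]. State 2 means that the last edge has an arrowhead at the current vertex. The state and the next edge determine whether that vertex is a collider, and the step is allowed when this agrees with its membership of $Z$. Both states accept.

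- **Separation in LWF chain graphs and chain mixed graphs has three states.** A walk splits into maximal undirected sections. It is connecting if the sections with arrowheads at both ends meet $Z$ and the other sections avoid $Z$ [14, 17]. State 1 means that the current section was not entered through an arrowhead; in this state no step leaves a vertex of $Z$. Otherwise the state is 3 if an earlier vertex of the section is in $Z$, and 2 if not. This is enough to check a section on leaving it. States 1 and 2 accept.

Three states also suffice for the walk forms of separation in AMP chain graphs [7] and of $\sigma$-separation in cyclic graphs [4]. The former records the last edge mark. The latter records the last edge mark and, for a tail, whether the edge joins different strong components. In any $s$-state graph a vertex can be made a *selection variable*, on which we always condition, by replacing its $\to_0$ steps with its $\to_1$ steps.

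The next definition extends that of [18].

**Definition 3.2 (Latent maps)** *Let $G$ be an $s$-state graph with $\overline V\supseteq V$. The* marginal *$\mathcal I_G^V$ consists of the statements of $\mathcal I_G$ that involve only variables in $V$. We say that $G$* displays *these statements. For a model $\mathcal I$ on $V$, we call $G$ a* latent I-map *if $\mathcal I_G^V\subseteq\mathcal I$, and a* latent P-map *if $\mathcal I_G^V=\mathcal I$.*

As with the projections in [11, 13], the latent vertices can be removed. This costs no additional states.

**Lemma 3.3** *For every $s$-state graph $G$ with $\overline V\supseteq V$ there is an $s$-state graph $H$ with vertex set $V$ such that $\mathcal I_H=\mathcal I_G^V$. Hence at most $2^{2s^2n^2+s}$ models on $V$ are marginals of $s$-state graphs.*

**Proof.** Keep the accepting states. For $u,v\in V$ and $b\in\{0,1\}$, put $(u,q)\to_b(v,q')$ in $H$ if $G$ has a finite sequence of steps from $(u,q)$ to $(v,q')$ whose first step is in $\to_b$, whose other steps are in $\to_0$, and whose intermediate vertices lie outside $V$.

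Let $Z\subseteq V$. No latent vertex is in $Z$, so a $Z$-run of $G$ between vertices of $V$, cut at its visits to $V$, gives a $Z$-run of $H$. Conversely, each step of a $Z$-run of $H$ can be expanded in $G$. Both operations preserve the first and last pair of the run, so $\mathcal I_H=\mathcal I_G^V$.

There are $2^{(sn)^2}$ choices for each relation of $H$ and $2^s$ choices for $F$. □

For DAGs, infinitely many latent variables achieve nothing that finitely many cannot. Given an infinite DAG, choose one connecting walk for each statement on $V$ that fails. These walks and $V$ form a finite DAG with the same marginal. Thus the model of [18], which is described there as needing infinitely many latent variables, has no infinite DAG as a latent P-map either.

## 4 Existence of a finite-state latent perfect map

We can now state our main result.

**Theorem 4.1** *For every $n\ge4$ there is a strictly positive distribution $P$ on $n$ binary variables with the following properties.*

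1. *$\mathcal I_P$ satisfies Pearl's conditions.*
2. *$\mathcal I_P$ has at least $2^n/(12\sqrt n)$ non-trivial statements.*
3. *For every $s\ge1$, every $s$-state latent I-map of $\mathcal I_P$, finite or infinite, displays fewer than $3s^2n^2$ of these statements.*

*In particular, $\mathcal I_P$ has no $s$-state latent P-map with $s\le 2^{n/2}/(6n^{5/4})$.*

The model will be taken from the following family.

**Definition 4.2** *Let $R=V\setminus\{1,2\}$, let $1\le h\le n-2$, and let $\mathcal L$ be the family of all $h$-element subsets of $R$. For $S\subseteq\mathcal L$, the model $\mathcal I_S$ consists of the trivial statements and the statements $(1,2|L)$ and $(2,1|L)$ with $L\in S$.*

Two lemmas show that every choice of $S$ is admissible. In the first we use symmetry to make all the statements $(1,2|L)$, $L\in\mathcal L$, hold at once, and then remove the unwanted ones individually.

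**Lemma 4.3** *For every $S\subseteq\mathcal L$ there is a strictly positive distribution $P$ on $\{-1,1\}^V$ with $\mathcal I_P=\mathcal I_S$.*

**Proof.** Write $\chi_T=\prod_{k\in T}x_k$. Every function on $\{-1,1\}^R$ has a unique expansion $f=\sum_{T\subseteq R}\hat f(T)\chi_T$. Averaging over the coordinates outside a set $M\subseteq R$ gives $f_M=\sum_{T\subseteq M}\hat f(T)\chi_T$.

Let $\delta>0$ be small. All $O$-terms in this proof refer to $\delta\to0$ with $n$ fixed. Put
$$a=\delta\sum_{k\in R}x_k,\qquad \mu=1+\delta\sum_{k,l\in R,\ k<l}x_kx_l .$$
For $L\in\mathcal L$, the function $a_L^2/\mu_L$ is symmetric in the coordinates in $L$. Up to the names of these coordinates it is the same function for all $L$. There are therefore numbers $\gamma_0,\dots,\gamma_h$, independent of $L$, such that
$$\frac{a_L^2}{\mu_L}=\sum_{T\subseteq L}\gamma_{|T|}\chi_T\qquad(L\in\mathcal L).\tag{1}$$
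The left-hand side is $\delta^2(\sum_{k\in L}x_k)^2+O(\delta^3)$. So every $\gamma_t$ is $O(\delta^2)$, and $\gamma_0=h\delta^2+O(\delta^3)$. Define
$$c=\sum_{T\subseteq R,\ |T|\le h}\gamma_{|T|}\chi_T+\delta^3\sum_{L\in\mathcal L\setminus S}\chi_L,$$
$$P(x)=2^{-n}\bigl(\mu+(x_1+x_2)a+x_1x_2c\bigr).$$
The values of $P$ sum to one, and they are positive for small $\delta$.

To test a statement $(u,v|Z)$, write the marginal of $2^nP$ obtained by averaging over the coordinates outside $uvZ$ as
$$\alpha+\beta x_u+\beta'x_v+\eta x_ux_v,$$
where the four coefficients are functions of $x_Z$. For fixed $x_Z$ this is a positive $2\times2$ table with determinant $4(\alpha\eta-\beta\beta')$. The statement holds exactly when this determinant vanishes for all $x_Z$.

Suppose first that $\{u,v\}\ne\{1,2\}$. We have
$$2^nP=1+\delta\sum_{k<l,\ (k,l)\ne(1,2)}x_kx_l+O(\delta^2).$$
Hence $\alpha=1+O(\delta)$, both $\beta$ and $\beta'$ are $O(\delta)$, and $\eta=\delta+O(\delta^2)$. The determinant is $4\delta+O(\delta^2)$, and the statement fails.

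A statement $(1,2|M)$ holds exactly when $\mu_Mc_M-a_M^2$ is identically zero. If $|M|\ne h$, the average of this function is $(h-|M|)\delta^2+O(\delta^3)$, so the statement fails. If $|M|=h$, then (1) gives
$$\mu_Mc_M-a_M^2=\begin{cases}0&\text{if }M\in S,\\ \delta^3\mu_M\chi_M&\text{if }M\notin S.\end{cases}$$
So the statement holds if and only if $M\in S$.

There are finitely many statements, so one sufficiently small $\delta$ serves for all of them. Finally, a non-trivial statement $(X,Y|Z)$ with $|XY|\ge3$ implies, by A1 and A2, a statement $(u,v|Z)$ with $\{u,v\}\ne\{1,2\}$. It therefore fails. □

**Lemma 4.4** *Every model $\mathcal I_S$ satisfies Pearl's conditions.*

**Proof.** A1–A4 hold by Lemma 4.3. If one of $X,Y,W$ is empty in A5 or A6, the conclusion is trivial or is a premise. If $X$ or $Y$ is empty in A7, one of the conclusions is trivial.

In the remaining cases the two premises cannot both belong to $\mathcal I_S$. In A5, A6 and A8 they have at least three distinct variables in their first two arguments. In A7 their conditioning sets have different sizes. □

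**Proof (of Theorem 4.1).** Take $h=\lfloor(n-2)/2\rfloor$ and put $N=|\mathcal L|$. The standard bound $\binom r{\lfloor r/2\rfloor}\ge2^r/\sqrt{2r+2}$ gives $N/2\ge2^n/(12\sqrt n)$. Form $S$ by including each member of $\mathcal L$ independently with probability $1/2$. Then $|S|\ge N/2$ with probability at least $1/2$.

Let $\mathcal J$ be a fixed model with $t$ non-trivial statements. The inclusion $\mathcal J\subseteq\mathcal I_S$ is either impossible or requires $t$ specified sets to belong to $S$. Its probability is thus at most $2^{-t}$. By Lemma 3.3, the probability that, for some $s$, an $s$-state latent I-map of $\mathcal I_S$ displays at least $3s^2n^2$ non-trivial statements is at most
$$\sum_{s\ge1}2^{2s^2n^2+s}\,2^{-3s^2n^2}\le\sum_{s\ge1}2^{-15s}<\frac12 .$$
So some $\mathcal I_S$ has properties 2 and 3. Lemma 4.3 provides $P$, and Lemma 4.4 gives property 1. If $s\le2^{n/2}/(6n^{5/4})$, then $3s^2n^2\le2^n/(12\sqrt n)$, so every $s$-state latent I-map misses a statement. □

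For $n\ge19$ the last assertion covers $s=3$. A single distribution then has no latent P-map under any of the criteria listed in Section 3, with or without selection. The case of DAGs yields the existence statements of [18, Theorems 4.1 and 4.7], although the example there uses fewer variables.

The missing statements cannot be recovered by inference. The statements that an I-map displays generate a model $\mathcal I_{S'}$ with $S'\subseteq S$, by symmetry alone. This model is probabilistic by Lemma 4.3, so no probabilistically sound rule adds anything to it.

If we only want to exclude P-maps, the random choice can be avoided at the price of more variables. The argument is Nechiporuk's method of subfunctions; see [5]. Add two variables $u_L,v_L$ for each $L\in\mathcal L$, and put
$$Z_S=\{u_L:L\in S\}\cup\{v_L:L\in\mathcal L\setminus S\},\qquad S^*=\{L\cup Z_S:\ S\subseteq\mathcal L,\ L\in S\}.$$
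All members of $S^*$ have size $h+N$, so Lemmas 4.3 and 4.4 apply to $\mathcal I_{S^*}$. Suppose that it has an $s$-state latent P-map. Making the variables in $Z_S$ selection variables and taking the marginal on $V$ gives $\mathcal I_S$. This works for all $2^N$ families $S$, so Lemma 3.3 forces $N\le2s^2n^2+s$. For any fixed $s$ and large $n$, the explicit model $\mathcal I_{S^*}$ therefore has no $s$-state latent P-map.

The following converse shows that the exponent $n/2$ in Theorem 4.1 cannot be increased. Its proof adapts the splitting of variables in Lupanov's construction of switching-and-rectifier networks; see [5].

**Theorem 4.5** *Every model $\mathcal I$ on $n\ge2$ variables that satisfies Pearl's conditions equals $\mathcal I_G$ for a graph $G$ with vertex set $V$ and at most $3n2^{n/2}$ states.*

**Proof.** Put $r=\lceil n/2\rceil$, $V_1=\{1,\dots,r\}$ and $V_2=V\setminus V_1$. The states are an initial state, one accepting state, and the pairs $(v,U)$ with $v\in V$ and with $U\subseteq V_1$ or $U\subseteq V_2$. Their number is at most $2+n(2^r+2^{n-r})\le3n2^{n/2}$. The steps are as follows.

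1. From vertex $x$ in the initial state, go to vertex 1 in state $(x,\varnothing)$.
2. At a vertex $i\le r$ in state $(x,U)$ with $U\subseteq V_1$, let $U'=Ui$ if $i\in Z$, and $U'=U$ otherwise. If $i<r$, go to $i+1$ in state $(x,U')$. If $i=r$, go to $r+1$ in any state $(y,T)$ with $T\subseteq V_2$ such that $(x,y|U'T)$ is a statement outside $\mathcal I$.
3. At a vertex $i>r$ in state $(y,T)$, continue only if $i$ belongs to both or neither of $Z$ and $T$. If $i<n$, go to $i+1$ in the same state. If $i=n$, go to $y$ in the accepting state.

A run first records $Z\cap V_1$, then guesses $Z\cap V_2$, and then verifies the guess. For distinct $x,y\notin Z$, some $Z$-run thus connects $x$ to $y$ if and only if $\mathcal I(x,y|Z)$ fails. By A1, A2 and A5, $\mathcal I(X,Y|Z)$ holds exactly when $\mathcal I(x,y|Z)$ holds for all $x\in X$ and $y\in Y$. Hence $\mathcal I_G=\mathcal I$. □

## 5 Latent perfect maps of Gaussian models

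A covariance matrix has only quadratically many entries, so one might hope that Gaussian models can always be described by a graph. The next theorem shows that almost none can, if the number of states is bounded.

**Theorem 5.1** *Let $g(n)$ be the number of independence models of regular Gaussian distributions on $V$, and let $g^*(n)$ be the number of these that satisfy Pearl's conditions. For $n\ge4$ and $m=n-\lceil\log_2n\rceil$,*
$$(m-2)\binom m2\le\log_2g^*(n)\le\log_2g(n)\le(n+\log_2n)\binom n2 .$$
*Both logarithms therefore equal $n^3/2+O(n^2\log n)$. For every fixed $0<\kappa<1/2$, the fraction of models in either class that have a latent P-map with at most $\kappa\sqrt n$ states is $2^{-\Omega(n^3)}$.*

For the lower bound we prescribe a separating set for almost every pair of variables. Let $B=\{1,\dots,m\}$ and $C=V\setminus B$. Since $m\le2^{|C|}-1$, there are distinct non-empty sets $E_0,\dots,E_{m-1}\subseteq C$. For distinct $i,j\in B$ put $D_{ij}=E_{(i+j)\bmod m}$. Then
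$$D_{ij}\ne\varnothing,\qquad D_{ij}\ne D_{ik}\quad\text{for distinct }i,j,k\in B.\tag{2}$$

Perturbations of the identity matrix were used to realise undirected graph models in [8], and models generated by two statements in [1]. Here we solve for quadratically many statements at once.

**Lemma 5.2** *For every two-element set $\{i,j\}\subseteq B$ choose an arbitrary $L_{ij}\subseteq B\setminus\{i,j\}$. There is a regular Gaussian distribution whose non-trivial statements are exactly the statements $(i,j|D_{ij}L_{ij})$. Its model satisfies Pearl's conditions.*

**Proof.** Choose real numbers $y_{uv}=y_{vu}$, one for each pair $\{u,v\}$ that meets $C$, algebraically independent over $\mathbb Q$. Let $\Sigma$ be symmetric with unit diagonal and with $\sigma_{uv}=\varepsilon y_{uv}$ for these pairs. The remaining entries $\sigma_{ij}$ are the unknowns of the system
$$\sigma_{ij\cdot D_{ij}L_{ij}}=0\qquad(\{i,j\}\subseteq B,\ i\ne j).\tag{3}$$
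The identity matrix solves (3) for $\varepsilon=0$. Each left-hand side is $\sigma_{ij}$ minus a function that vanishes to second order at the identity. The Jacobian with respect to the unknowns is therefore the identity matrix. By the implicit function theorem, (3) has an analytic solution $\Sigma=\mathrm{Id}+O(\varepsilon)$, which is positive definite for small $\varepsilon$.

We show that every other partial covariance has a non-zero Taylor coefficient in $\varepsilon$. For every statement $(u,v|Z)$,
$$\sigma_{uv\cdot Z}=\sigma_{uv}-\sum_{k\in Z}\sigma_{uk}\sigma_{kv}+O(\varepsilon^3).\tag{4}$$
If $\{u,v\}$ meets $C$, the coefficient of $\varepsilon$ is $y_{uv}\ne0$.

Now let $i,j\in B$, and write $Z=DL$ with $D\subseteq C$ and $L\subseteq B\setminus\{i,j\}$. By (3) and (4), all off-diagonal entries within $B$ are $O(\varepsilon^2)$. The terms of (4) with $k\in L$ are therefore $O(\varepsilon^4)$. Put $w_{ij}(D)=\sum_{c\in D}y_{ic}y_{jc}$. Subtracting from (4) its instance with $Z=D_{ij}L_{ij}$ gives
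$$\sigma_{ij\cdot DL}=\varepsilon^2\bigl(w_{ij}(D_{ij})-w_{ij}(D)\bigr)+O(\varepsilon^3).\tag{5}$$
If $D\ne D_{ij}$, the coefficient of $\varepsilon^2$ is non-zero by algebraic independence.

There remains the case $D=D_{ij}$ and $L\ne L_{ij}$. Let $\Sigma'$ be the conditional covariance matrix of $B$ given $D$. Its diagonal entries are $1+O(\varepsilon^2)$. By (5), its other entries are
$$\sigma'_{kl}=\varepsilon^2f_{kl}+O(\varepsilon^3),\qquad f_{kl}=w_{kl}(D_{kl})-w_{kl}(D).$$
Conditioning further on $L$, we obtain
$$\sigma_{ij\cdot DL}=\sigma'_{ij}-\varepsilon^4\sum_{k\in L}f_{ik}f_{jk}+O(\varepsilon^5).$$
The same expansion holds for $L_{ij}$, where the left-hand side is zero. Hence
$$\sigma_{ij\cdot DL}=\varepsilon^4\Bigl(\sum_{k\in L_{ij}}f_{ik}f_{jk}-\sum_{k\in L}f_{ik}f_{jk}\Bigr)+O(\varepsilon^5).$$
For $k\in B\setminus\{i,j\}$, both $f_{ik}$ and $f_{jk}$ are non-zero integer polynomials in the $y_{uv}$, by (2). Every monomial of their product has the form $y_{ic}y_{kc}y_{jc'}y_{kc'}$ with $c,c'\in C$. Products for different $k$ thus share no monomial. As $L\ne L_{ij}$, the coefficient of $\varepsilon^4$ is non-zero.

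For sufficiently small $\varepsilon>0$, the only vanishing partial covariances are therefore those in (3). In particular, each pair has at most one separating set. A statement $(X,Y|Z)$ with $i\in X$ and distinct $j,k\in Y$ would imply both $(i,j|Z)$ and $(i,j|Zk)$. So, by symmetry, there are no other non-trivial statements.

As in Lemma 4.4, it remains to exclude two non-trivial premises in A5–A8. In A5 and A6 they would give $D_{ij}=D_{ik}$ for distinct $i,j,k$. In A7 they would give two separating sets for one pair. In A8 all four variables would lie in $B$, and some $D_{ij}$ would be empty. None of these is possible. □

**Proof (of Theorem 5.1).** Each of the $\binom m2$ sets $L_{ij}$ can be chosen in $2^{m-2}$ ways. By Lemma 5.2, different choices give different models. This proves the lower bound.

For the upper bound we follow Nelson [9] in applying a theorem of Rónyai, Babai and Ganapathy [12, Theorem 1.1]. It states that $M$ polynomials of degree at most $d$ in $p$ variables over a field have at most $\binom{Md+p}{p}$ zero patterns. A zero pattern is the set of those polynomials that vanish at a given point.

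After rescaling the variables, a covariance matrix has unit diagonal and $p=\binom n2$ free entries. Its model is determined by the zero pattern of the minors $\det\Sigma_{uZ,vZ}$. There are $M=p\,2^{n-2}$ of these, each of degree at most $n-1$. Therefore
$$g(n)\le\binom{p\,(1+(n-1)2^{n-2})}{p}\le\bigl(en2^{n-2}\bigr)^p\le(n2^n)^p .$$

Finally, by Lemma 3.3, at most $2^{2\kappa^2n^3+\kappa\sqrt n}$ models have a latent P-map with at most $\kappa\sqrt n$ states. Since $2\kappa^2<1/2$, the last assertion follows. □

## 6 Conclusions

The obstruction found by de Waal persists under every separation criterion with a bounded number of states, including those for chain graphs, however many latent variables are added. For suitable strictly positive binary distributions that satisfy Pearl's conditions, every latent I-map under such a criterion displays an exponentially small fraction of the non-trivial statements. Over all models with Pearl's conditions, the worst-case number of states for a latent P-map lies between $2^{n/2}/(6n^{5/4})$ and $3n2^{n/2}$. These results concern criteria of the form in Definition 3.1; we make no claim about other ways of reading independence from a graph.

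For regular Gaussian models we have shown that the worst case needs at least $(1/2-o(1))\sqrt n$ states. We leave open whether polynomially many states always suffice for them.
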